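# Sharp inertial conditions for subgradient extragradient implicit rules with W-mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, consider a hierarchical variational inequality (HVI) constrained by a system of generalized equilibrium problems (SGEP), a pseudomonotone variational inequality problem (VIP) and a common fixed-point problem (CFPP). Ceng et al. solve it by two implicit rules that extrapolate the values of W-mappings. They require the inertial parameters $\varepsilon_n$ to be $O(\alpha_n)$, where $\alpha_n$ are the anchoring parameters. Keeping their other assumptions on the data and parameters, we determine how far this requirement can be relaxed. A sequence $\{\varepsilon_n\}\subset[0,1]$ gives strong convergence to the solution for all admissible data and remaining parameters if and only if $\varepsilon_n\to0$. When the Mann steps vary freely in $[a,b]\subset(0,1)$, we find the largest bound under which arbitrary nonvanishing inertia is allowed. For the second rule it is $\min\{a,1-b\}/b$. No hypothesis on the iterates is needed. Our main counterexample is a piecewise linear mapping of the plane for which the iterates converge to a feasible point that does not solve the HVI.

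## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $S:H\to H$ is asymptotically nonexpansive if $S^n$ is $(1+\theta_n)$-Lipschitzian with $0\le\theta_n\to0$. Its fixed-point set is $\operatorname{Fix}(S)$. For $A:H\to H$, the VIP asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and $\operatorname{VI}(C,A)$ is the set of such points.

Let $\Theta_1,\Theta_2:C\times C\to\mathbb R$ be monotone bifunctions that vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Let $B_i:H\to H$ be $\varsigma_i$-inverse-strongly monotone and let $\mu_i\in(0,2\varsigma_i)$. The SGEP asks for $(x,y)\in C\times C$ such that, for all $v\in C$,
$$\Theta_1(x,v)+\langle B_1y+\mu_1^{-1}(x-y),v-x\rangle\ge0,\qquad \Theta_2(y,v)+\langle B_2x+\mu_2^{-1}(y-x),v-y\rangle\ge0 .$$
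Its solutions correspond to the fixed points of the nonexpansive mapping
$$G=T^{\Theta_1}_{\mu_1}(I-\mu_1B_1)T^{\Theta_2}_{\mu_2}(I-\mu_2B_2),$$
where $T^\Theta_\mu$ is the resolvent of $\Theta$; see [6, Lemmas 1.1, 1.2 and 2.6].

Ceng and Shang [7] combined the subgradient extragradient method [8] with the inertial step
$$p_n=T_nx_n+\varepsilon_n(T_nx_n-T_nx_{n-1}),\tag{1}$$
where $T_n$ runs cyclically through finitely many nonexpansive mappings. Ceng et al. [6] took for $T_n$ the W-mappings of a countable family and added an implicit step for the SGEP. Their two rules, recalled below as Algorithms 3.1 and 3.2, end with
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)S^nt_n.\tag{2}$$
Assuming $\sup_n\varepsilon_n/\alpha_n<\infty$, they proved [6, Theorems 3.5 and 3.8] that $\{x_n\}$ converges strongly to the solution of the HVI if and only if
$$S^nx_n-S^{n+1}x_n\to0\quad\text{and}\quad\sup_n\|x_n-x_{n-1}\|<\infty.\tag{3}$$

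For the ordinary extrapolation $x_n+\varepsilon_n(x_n-x_{n-1})$, nonvanishing inertia has been allowed since Alvarez and Attouch [1]; see also [2, 9, 12]. Those results do not cover (1). A difference of operator values does appear in the fast Krasnosel'skiĭ–Mann methods of Boţ and Nguyen [4] and of Boţ, Chenchene and Fadili [3]. These treat one mapping and prescribed schedules whose relaxation parameters have order $1/n$. We know of no earlier result that permits nonvanishing inertia in the rules of [6], or that gives a necessary condition on their inertia.

We show that both questions are governed by an explicit weight. Let $\nu\in(0,1)$ be the line-search constant. Put $\chi=1-\nu$ for the first rule and $\chi=1$ for the second, and define
$$\begin{gathered}\lambda_n=\chi(1-\beta_n),\qquad m_n=\lambda_n\varepsilon_n,\qquad \omega_n=1+m_{n+1}+m_{n+1}m_{n+2}+\cdots,\\ \Lambda_n=1-(1-\lambda_n-m_n)\omega_n.\end{gathered}\tag{4}$$
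The residual of the W-mapping at $x_n$ enters (1) twice, with opposite signs, and $\Lambda_n$ is its total weight in the later iterates. Under the remaining assumptions of [6] we prove the following.

* Suppose that eventually $1-\beta_n\le b$, $\varepsilon_n\le\bar\varepsilon$ and $\Lambda_n\ge0$, where $0<b<1$ and
$$\chi b^2\bar\varepsilon(1+\bar\varepsilon)\le1-b.\tag{Q}$$
Then both rules converge strongly to the solution, and (3) need not be assumed (Theorem 3.5).
* If $\sup m_n<1$ and $\liminf\Lambda_n<0$, then for suitable $\{\alpha_n\}$ and a problem in $\mathbb R^2$ the iterates converge to a wrong feasible point. For certain periodic parameters this happens with standard choices such as $\alpha_n=1/(n+4)$ (Theorem 3.6).
* For constant parameters violating (Q), convergence can fail whatever the admissible sequence $\{\alpha_n\}$ (Theorem 3.7).

Consequently, convergence holds for all admissible data and parameters with $a\le1-\beta_n\le b$ and $0\le\varepsilon_n\le\bar\varepsilon$ exactly when (Q) holds and $b\bar\varepsilon\le a$.

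The series $\omega_n$ is borrowed from Attouch and Cabot [2]. The sign condition on $\Lambda_n$ is analogous to the nonnegativity of the weights of an algebraically stable Runge–Kutta method [5]. Testing inertia on linear mappings, the starting point of Theorem 3.7, is standard; see [12].

Sect. 2 collects the tools. Sect. 3 contains the convergence theorem, the counterexamples and the resulting equivalences. Sect. 4 gives two explicit instances.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$ and use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\qquad t\in\mathbb R.\tag{5}$$
A mapping $T:H\to H$ is

(a) pseudomonotone if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

(b) $\xi$-averaged, where $0<\xi<1$, if $T=(1-\xi)I+\xi T'$ with $T'$ nonexpansive.

With $r=I-T$, property (b) is equivalent to $\|rx-ry\|^2\le2\xi\langle rx-ry,x-y\rangle$, and also to
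$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-\xi}{\xi}\|rx-ry\|^2.\tag{6}$$

**Definition 2.1.** Let $S_1,S_2,\dots$ be nonexpansive on $H$, and let $\xi_k>0$ with $\sup_k\xi_k<1$. Put $U_{n,n+1}=I$ and $U_{n,k}=\xi_kS_kU_{n,k+1}+(1-\xi_k)I$ for $k=n,\dots,1$. The $n$th W-mapping is $W_n=U_{n,1}$. We write $\pi_n=\xi_1\cdots\xi_n$, so that $\sum\pi_n<\infty$.

**Lemma 2.2.** *Let $p\in\bigcap_k\operatorname{Fix}(S_k)$. Then $Wx=\lim_nW_nx$ exists for every $x$, and $\operatorname{Fix}(W)=\bigcap_k\operatorname{Fix}(S_k)$. Moreover, $W$ is $\xi_1$-averaged and $\|W_nx-Wx\|\le2\pi_n\|x-p\|$.*

*Proof.* The first assertion is due to Shimoji and Takahashi [14]. Each $W_n$ is $\xi_1$-averaged, and (6) passes to the limit. For $j>n$, the definition gives $\|W_jx-W_nx\|\le\pi_n\|U_{j,n+1}x-x\|\le2\pi_n\|x-p\|$. ∎

**Lemma 2.3.** ([10, 11]) *If $T:H\to H$ is asymptotically nonexpansive and has a fixed point, then $\operatorname{Fix}(T)$ is closed and convex. If also $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

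**Lemma 2.4.** (Minty's lemma; see [6, Lemma 2.8]) *For continuous pseudomonotone $A$, a point $x\in C$ belongs to $\operatorname{VI}(C,A)$ exactly when $\langle Av,v-x\rangle\ge0$ for all $v\in C$.*

**Lemma 2.5.** (Kirszbraun–Valentine [15]) *A Lipschitzian mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.*

**Lemma 2.6.** *Let $c>0$, $0<\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $V_n,N_n,\delta_n\ge0$ with $\sum\delta_n<\infty$, and let $\{\psi_n\}$ be bounded. Suppose that, for large $n$,*
$$V_{n+1}\le(1-c\alpha_n)V_n-cN_n+\alpha_n\psi_n+\delta_n,$$
*and that $\limsup_k\psi_{n_k}\le0$ along every subsequence with $N_{n_k}+N_{n_k-1}\to0$. Then $V_n\to0$.*

*Proof.* Fix $t>0$. There is $M$ such that $\psi_n\le t+M(N_n+N_{n-1})$ for large $n$, since otherwise some subsequence would violate the last hypothesis. As $\alpha_n\to0$, the numbers $\tilde V_n=V_n+\frac c2N_{n-1}$ eventually satisfy
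$$\tilde V_{n+1}\le(1-c\alpha_n)\tilde V_n+\alpha_nt+\delta_n.$$
Xu's lemma [16], applied to $(\tilde V_n-t/c)^+$, gives $\limsup\tilde V_n\le t/c$. ∎

## 3. Main results

We work under the conditions of [6], except for those on $\{\varepsilon_n\}$.

(r1) The mappings $S_k$ are nonexpansive on $H$, and $S$ is asymptotically nonexpansive with sequence $\{\theta_n\}$.

(r2) The mappings $W_n$ are those of Definition 2.1.

(r3) $A$ is pseudomonotone and $L$-Lipschitzian on $H$, and $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$.

(r4) $G$ is the mapping of the SGEP described in Sect. 1.

(r5) $f$ is a $\delta$-contraction, $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $0<\mu<2\eta/\kappa^2$, and $\delta<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

(r6) $\Omega=\bigcap_k\operatorname{Fix}(S_k)\cap\operatorname{Fix}(S)\cap\operatorname{Fix}(G)\cap\operatorname{VI}(C,A)$ is nonempty.

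(r7) $\{\varepsilon_n\}$ is bounded and nonnegative, $\sigma_n\in(0,1]$, $\alpha_n,\beta_n>0$, $\alpha_n+\beta_n<1$, and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\theta_n/\alpha_n\to0,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\limsup\sigma_n<1.$$

Since $\kappa\ge\eta$, condition (r5) gives $\rho:=\mu\eta-\delta>0$. Thus $\Phi=\mu F-f$ is Lipschitzian and $\rho$-strongly monotone. The set $\Omega$ is closed and convex, so there is exactly one $x^*\in\Omega$ solving the HVI
$$\langle\Phi x^*,p-x^*\rangle\ge0,\qquad p\in\Omega.$$

**Algorithm 3.1.** ([6, Algorithm 3.1]) Fix $\gamma>0$, $\nu,\ell\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$:

*Step 1.* Form $p_n$ by (1) with $T_n=W_n$, and solve $q_n=\sigma_np_n+(1-\sigma_n)Gq_n$.

*Step 2.* Take the largest $\zeta_n\in\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $y_n=P_C(q_n-\zeta_nAq_n)$ satisfies $\zeta_n\|Aq_n-Ay_n\|\le\nu\|q_n-y_n\|$.

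*Step 3.* Let $z_n$ be the projection of $q_n-\zeta_nAy_n$ onto $\{y:\langle q_n-\zeta_nAq_n-y_n,y-y_n\rangle\le0\}$, and put $t_n=\nu x_n+(1-\nu)z_n$.

*Step 4.* Form $x_{n+1}$ by (2).

**Algorithm 3.2.** ([6, Algorithm 3.7]) Proceed as above, but obtain $t_n$ from $t_n=\nu z_n+(1-\nu)S^nt_n$. Here we assume $(1-\nu)(1+\theta_n)<1$, so that $t_n$ is well defined.

Whenever $\limsup m_n<1$, the quantities in (4) are finite and satisfy
$$\omega_{n-1}=1+m_n\omega_n,\qquad\Lambda_n=\lambda_n\omega_n+\omega_{n-1}-\omega_n.\tag{7}$$

Until the end of the proof of Theorem 3.5 we place the origin at $x^*$, and all estimates are meant for large $n$. The letters $c,M$ denote positive constants independent of $n$, which may change from line to line. Put
$$u_n=S^nt_n,\qquad w_n=Wx_n,\qquad r_n=x_n-w_n,\qquad\phi_n=-\langle\Phi x^*,x_n\rangle,$$
$$X_n=\|x_n\|^2,\qquad D_n=\|x_{n+1}-x_n\|^2,\qquad Z_n=X_n+D_{n-1},$$
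$$\Gamma_n=\|p_n-q_n\|^2+\|q_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-t_n\|^2,\qquad N_n=\Gamma_n+\|r_n\|^2+D_n+D_{n-1}.$$
The symbol $e_n$ stands for any quantity whose absolute value is at most
$$o(1)D_n+o(\alpha_n)(1+Z_n)+O(\pi_n)Z_n.$$

**Lemma 3.3.** *For both algorithms,*
$$X_{n+1}-X_n\le\lambda_n(\|p_n\|^2-X_n)-\frac{\beta_n}{1-\beta_n}D_n-c\Gamma_n+R_n,$$
*where $R_n=-2\rho\alpha_nX_n+2\alpha_n\phi_n+e_n$.*

*Proof.* By [6, inequalities (6) and (7)], which do not involve the choice of $\varepsilon_n$,
$$\|q_n\|^2\le\|p_n\|^2-\|p_n-q_n\|^2,\qquad\|z_n\|^2\le\|q_n\|^2-(1-\nu)(\|q_n-y_n\|^2+\|y_n-z_n\|^2).$$
It follows that $p_n,q_n,z_n,t_n,u_n$ all have norm $O(\sqrt{Z_n})$.

For Algorithm 3.1, identity (5) gives
$$\|t_n\|^2=\nu X_n+(1-\nu)\|z_n\|^2-\tfrac{1-\nu}{\nu}\|z_n-t_n\|^2.$$
For Algorithm 3.2, take the inner product of the defining equation with $t_n$. This gives $\|t_n\|^2\le\langle z_n,t_n\rangle+O(\theta_n)Z_n$, that is, $\|t_n\|^2\le\|z_n\|^2-\|z_n-t_n\|^2+e_n$. In both cases,
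$$\|u_n\|^2\le(1-\chi)X_n+\chi\|p_n\|^2-c\Gamma_n+e_n.\tag{8}$$

Write $x_{n+1}=\bar x_n+\alpha_nk_n$, where $\bar x_n=\beta_nx_n+(1-\beta_n)u_n$ and $k_n=f(x_n)-\mu Fu_n$. Then $\|k_n\|^2=O(1+Z_n)$. The inequality $2\alpha_nst\le\alpha_n^{1/2}s^2+\alpha_n^{3/2}t^2$ shows that $\|\bar x_n-x_n\|^2=D_n+e_n$. Hence, by (5),
$$\|\bar x_n\|^2=\beta_nX_n+(1-\beta_n)\|u_n\|^2-\frac{\beta_n}{1-\beta_n}D_n+e_n.$$
Moreover,
$$\langle k_n,\bar x_n\rangle=-\langle\Phi x_n,x_n\rangle+O\big(\|\bar x_n-x_n\|\sqrt{1+Z_n}\big).$$
Strong monotonicity and the same elementary inequality now give $X_{n+1}\le\|\bar x_n\|^2+R_n$. Combine these estimates with (8). ∎

**Lemma 3.4.** *If $\{x_n\}$ is bounded and $N_{n_k}+N_{n_k-1}\to0$, then $\limsup_k\phi_{n_k}\le0$.*

*Proof.* By the HVI, it suffices to show that $x_{n_k}\rightharpoonup x$ implies $x\in\Omega$.

Let $n$ run through the indices $n_k$ and $n_k-1$. Then
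$$\|p_n-x_n\|\le\|r_n\|+2\pi_n\|x_n\|+\varepsilon_n\sqrt{D_{n-1}}\to0.$$
So the distances from $q_n,y_n,z_n,t_n$ to $x_n$ tend to zero. Also $u_n-x_n\to0$ by (2), and therefore $S^nx_n-x_n\to0$.

From now on let $n=n_k$. As in Schu [13],
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\big[(2+\theta_{n-1})\sqrt{D_{n-1}}+\|S^{n-1}x_{n-1}-x_{n-1}\|\big]\to0.$$
We also have $r_n\to0$ and $q_n-Gq_n=\frac{\sigma_n}{1-\sigma_n}(p_n-q_n)\to0$. By Lemmas 2.2 and 2.3, $x$ is fixed by $S$, by $G$ and by every $S_k$.

For the VIP we follow [6]. Since $y_n\rightharpoonup x$, we have $x\in C$, and we may assume $Ax\ne0$. Then $\liminf\|Ay_n\|>0$ by (r3). Fix $v\in C$. The projection inequality for $y_n$ and the bound $\zeta_n\ge\min\{\gamma,\nu\ell/L\}$ give $\liminf\langle Ay_n,v-y_n\rangle\ge0$. Therefore
$$v_n:=v+\langle Ay_n,y_n-v\rangle^+\frac{Ay_n}{\|Ay_n\|^2}\to v,\qquad\langle Ay_n,v_n-y_n\rangle\ge0.$$
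Pseudomonotonicity yields $\langle Av_n,v_n-y_n\rangle\ge0$, and in the limit $\langle Av,v-x\rangle\ge0$. Lemma 2.4 applies. ∎

**Theorem 3.5.** *Assume (r1)–(r7), and let $b\in(0,1)$ and $\bar\varepsilon>0$ satisfy (Q). Suppose that*
$$1-\beta_n\le b,\qquad\varepsilon_n\le\bar\varepsilon,\qquad\Lambda_n\ge0\qquad\text{for all large }n.$$
*Then the sequence generated by Algorithm 3.1 or 3.2 converges strongly to $x^*$.*

*Proof.* Put $m=\chi b\bar\varepsilon$. If $\chi b(1+\bar\varepsilon)\ge1$, then (Q) gives $b(1+\bar\varepsilon)\le1$. So we always have $\chi b(1+\bar\varepsilon)\le1$, with strict inequality when $\chi<1$. Consequently $m<1$, the weights are well defined, and
$$m(1+\bar\varepsilon)\le\frac{\beta_n}{1-\beta_n},\qquad\omega_n-1\le m\omega_n\le\frac m{1-m}\le\bar\varepsilon.\tag{9}$$
The last inequality is strict for Algorithm 3.1.

**Step 1. A weighted energy.** Put $g_n=X_n-\|w_n\|^2$, $E_n=\|w_n-w_{n-1}\|^2$ and $c_0=(1-\xi_1)/\xi_1$. By (6),
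$$g_n\ge c_0\|r_n\|^2,\qquad E_{n+1}\le D_n-c_0\|r_{n+1}-r_n\|^2.\tag{10}$$
Let $\hat p_n=w_n+\varepsilon_n(w_n-w_{n-1})$. Lemma 2.2 gives $\|p_n-\hat p_n\|=O(\pi_n\sqrt{Z_n})$, so $\|p_n\|^2=\|\hat p_n\|^2+e_n$.

For a number $s\in[0,1)$ to be chosen later, put
$$k=1+(1-s)\bar\varepsilon,\qquad J_n=X_n-\|w_{n-1}\|^2+kE_n,\qquad Q_n=X_n+(\omega_{n-1}-1)J_n.$$
Identity (5) gives
$$\|\hat p_n\|^2-X_n\le-(1+\varepsilon_n)g_n+\varepsilon_nJ_n+s\varepsilon_n^2E_n.$$
By (7),
$$Q_{n+1}-Q_n=\omega_n(X_{n+1}-X_n-m_nJ_n)+(\omega_n-1)(g_n+kE_{n+1}).$$
Insert Lemma 3.3 and use (9) and (10). The coefficient of $g_n$ is exactly $-\Lambda_n$, and we obtain
$$Q_{n+1}-Q_n\le-\Lambda_ng_n-mc_0\|r_{n+1}-r_n\|^2-sm\bar\varepsilon D_n-c\Gamma_n+\omega_n(s\varepsilon_n^2E_n+R_n).\tag{11}$$

**Step 2. Recovering the residual.** The weight $\Lambda_n$ may vanish, so we add a correction. Put $K_n=\omega_{n-1}\|r_n\|^2$. From (7) and
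$$\|r_{n+1}\|^2\ge(1-\lambda_n/2)\|r_n\|^2-(2/\lambda_n)\|r_{n+1}-r_n\|^2$$
we get
$$K_n-K_{n+1}\le(\Lambda_n-\lambda_n\omega_n/2)\|r_n\|^2+M\|r_{n+1}-r_n\|^2.$$
Choose $0<c_1\le c_0(1-m)/2$ with $c_1M\le mc_0$, and let $Q_n'=Q_n-c_1K_n$. Since $\Lambda_n\ge0$, (10) and (11) give
$$Q'_{n+1}-Q'_n\le-c_2(\Gamma_n+\|r_n\|^2)-sm\bar\varepsilon D_n+\omega_n(s\varepsilon_n^2E_n+R_n),\tag{12}$$
where $c_2>0$ does not depend on $s$.

**Step 3. Recovering the increments.** We find $s$ and $c_3>0$ such that $(1-s)\bar\varepsilon\ge m/(1-m)$ and $V_n=Q_n'+c_3D_{n-1}$ satisfies
$$V_{n+1}-V_n\le-cN_n+\omega_nR_n.\tag{13}$$

For Algorithm 3.1 we have $x_n-z_n=(t_n-z_n)/\nu$, and hence
$$\varepsilon_n^2E_n=\|\hat p_n-w_n\|^2\le M(\Gamma_n+\|r_n\|^2)+e_n.$$
Take $s>0$ small and $c_3=sm\bar\varepsilon/2$. Then (12) gives (13).

For Algorithm 3.2 take $s=0$. Here $u_n-t_n=\frac\nu{1-\nu}(t_n-z_n)$ and
$$x_{n+1}-x_n=m_n(w_n-w_{n-1})+\lambda_n(u_n-\hat p_n-r_n)+\alpha_nk_n.$$
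Convexity of the squared norm yields $D_n-mD_{n-1}\le M(\Gamma_n+\|r_n\|^2)+e_n$. Multiplying by $2/(1+m)$ gives
$$D_n-D_{n-1}\le-\tfrac{1-m}{1+m}(D_n+D_{n-1})+M(\Gamma_n+\|r_n\|^2)+e_n.$$
Adding a small multiple $c_3$ of this inequality to (12) proves (13).

**Step 4. Convergence.** With $t=\omega_{n-1}-1\in[0,k-1]$, identity (5) gives
$$Q_n=(1+t)g_n+\|w_n+t(w_n-w_{n-1})\|^2+t(k-1-t)E_n.$$
Since $c_1K_n\le g_n/2$, we have
$$V_n\ge\tfrac12g_n+\|w_n+t(w_n-w_{n-1})\|^2+c_3D_{n-1}.$$
Now $X_n=g_n+\|w_n\|^2$ and $E_n\le D_{n-1}$, so $cZ_n\le V_n\le MZ_n$. Because $N_n\ge D_n+D_{n-1}$ and $\alpha_n\to0$, inequality (13) implies
$$V_{n+1}\le(1-c\alpha_n+M\pi_n)V_n-cN_n+\alpha_n(M\phi_n^++o(1)).\tag{14}$$
As $\phi_n^+=O(\sqrt{V_n})$, this gives $V_{n+1}\le(1+M\pi_n)\max\{V_n,M\}$. So $\{V_n\}$ and $\{x_n\}$ are bounded. Lemmas 3.4 and 2.6, applied to (14), yield $V_n\to0$. ∎

We turn to the counterexamples. In all of them $C=H$, $A=B_1=B_2=0$, $\Theta_1=\Theta_2=0$ and $F=I$. Thus $G=I$ and $z_n=p_n$. In addition $S$ is a linear isometry, equal to $I$ for Algorithm 3.2, so that
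$$t_n=(1-\chi)x_n+\chi p_n.$$
Any $\xi$-averaged mapping $W$ occurs as $W_n$ for all $n$: take $\xi_k=\xi$, $S_1=(W-(1-\xi)I)/\xi$ and $S_k=I$ for $k\ge2$.

For $0<\iota\le1/2$, consider the following data on $H=\mathbb R^2$:
$$W(s,h)=\big(0,\;h-\iota(h-s)^+\big),\qquad S=I,\qquad\mu=\iota^2,\qquad f\equiv(\pm1,-\mu).\tag{15}$$
Here $(I-W)(s,h)=(s,\varrho)$ with $\varrho=\iota(h-s)^+$. Increments between any two points satisfy $\Delta\varrho\,(\Delta h-\Delta s)\ge(\Delta\varrho)^2/\iota$. Hence
$$(\Delta s)^2+\Delta\varrho\,\Delta h\ge\tfrac34\big((\Delta s)^2+(\Delta\varrho)^2\big),$$
and $W$ is $\frac23$-averaged. Conditions (r1)–(r6) hold, with
$$\Omega=\{0\}\times(-\infty,0],\qquad x^*=P_\Omega(\pm1/\mu,-1)=(0,-1).$$

**Theorem 3.6.** *Let $\{\beta_n\}$ and $\{\varepsilon_n\}$ be as in (r7), with $m:=\sup m_n<1$. For either algorithm the following hold.*

*(i) If $\liminf\Lambda_n<0$, there are data of the form (15), initial points and a sequence $\{\alpha_n\}$ satisfying (r7) such that $x_n\to(0,0)\ne x^*$.*

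*(ii) Let $P\ge2$ and $a<b$. Suppose that $1-\beta_n=a$ when $P\mid n$ and $1-\beta_n=b$ otherwise, that $\{\varepsilon_n\}$ has period $P$, and that $\Lambda_P<0$. Then such data and initial points exist for every nonincreasing $\{\alpha_n\}$ satisfying (r7) and $\alpha_{n+1}/\alpha_n\to1$.*

*Proof.* All constants below are independent of $n$ and $\iota$, and $\iota$ is taken small.

**Step 1. The recursion.** Start from $x_0=x_1=(0,h_1)$. Write $x_n=(s_n,h_n)$ and put
$$\varrho_n=\iota(h_n-s_n)^+,\qquad d_n=h_n-h_{n-1}+\varrho_{n-1},\qquad\hat h_n=h_n+m_n\omega_nd_n.$$
Then (2) becomes
$$s_{n+1}=(1-\lambda_n-\mu\alpha_n(1-\chi))s_n\pm\alpha_n,\tag{16}$$
$$d_{n+1}=m_nd_n+(1-\lambda_n-m_n)\varrho_n-a_n,\qquad h_{n+1}=h_n+d_{n+1}-\varrho_n,$$
where $a_n=\mu\alpha_n\big[1+h_n+\chi(\varepsilon_nd_n-(1+\varepsilon_n)\varrho_n)\big]$. The coefficient of $s_n$ in (16) lies in $(0,1)$. By (7),
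$$\hat h_{n+1}=\hat h_n-\Lambda_n\varrho_n-\omega_na_n.\tag{17}$$
Although $W$ never raises the second coordinate, (17) shows that it causes an upward drift at indices where $\Lambda_n<0$.

Put $K=2/(1-m)$, and call $n$ *regular* if $|d_n|\le K\iota|h_n|$. The index $1$ is regular, and $\hat h_n=(1+O(\iota))h_n$ at regular indices. Suppose that $n$ is regular and that, for a fixed constant $M_0$,
$$\varrho_n\le\iota|h_n|,\qquad\alpha_n\le M_0|h_n|.\tag{18}$$
Then
$$a_n=O(\iota^2|h_n|),\qquad h_{n+1}=(1+O(\iota))h_n.\tag{19}$$
Moreover $|d_{n+1}|\le(mK+1+O(\iota))\iota|h_n|$. Since $mK+1=K-1$, the index $n+1$ is regular too.

**Step 2. Proof of (i).** Take the minus sign in (15), so that $s_n\le0$. Let $\lambda=\inf\lambda_n>0$ and $h_1=-\lambda/20$. Fix $\Lambda>0$ such that $\mathcal B=\{n:\Lambda_n\le-\Lambda\}$ is infinite.

We choose $\alpha_n$ recursively while maintaining regularity and
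$$-\lambda/4\le h_n<0,\qquad|s_n|\le(1+\lambda/3)|h_n|.\tag{20}$$
Three kinds of step are used:

* an *idle step*, with $\alpha_n=2^{-n}\lambda|h_n|$;
* a *drift step*, with $\alpha_n=\lambda|h_n|/2$;
* a *kick*, allowed only if $n+1\in\mathcal B$, with $\alpha_n$ chosen in (16) so that $|s_{n+1}|=(1+\lambda/4)|h_n|$.

Under (20), each choice satisfies $0<\alpha_n\le2|h_n|<1-\beta_n$. So (18) and (19) hold, and $\mu\alpha_n/2\le a_n\le\mu\alpha_n$.

After an idle or drift step, $|s_{n+1}|\le(1-\lambda/6)|h_n|$, and therefore $\varrho_{n+1}=0$. After a kick, $|s_{n+1}|/|h_{n+1}|$ lies in $[1+\lambda/5,1+\lambda/3]$, and therefore $\varrho_{n+1}\ge\iota\lambda|h_{n+1}|/5$. In particular, the second part of (20) persists.

By (17), the step following a kick multiplies $|\hat h_n|$ by at most $1-c\iota$. Every other step multiplies it by a factor between $1+c\iota^2\alpha_n/|h_n|$ and $1+M\iota^2\alpha_n/|h_n|$.

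Put $l_j=\lambda/(40j)$ for $j\ge1$, and $l_0=l_1$. Stage $j\ge1$ has two parts.

First, kick whenever this is allowed and idle otherwise, until $|\hat h_n|\le l_j$. The idle steps together contribute a factor of at most $1+O(\iota^2)$, and every kick is followed by a factor of at most $1-c\iota$. Since $\mathcal B$ is infinite, this part ends. During it, $|\hat h_n|$ never exceeds $1+O(\iota^2)$ times its starting value.

Second, drift until $|\hat h_n|\ge2l_j$. This part also ends, because each of its steps, except possibly the first, has a factor of at least $1+c\iota^2$.

Throughout stage $j$ we have $|h_n|\le3l_{j-1}$. This maintains the first part of (20), and it gives $x_n\to(0,0)$ and $\alpha_n\to0$. In the second part of stage $j$, the number $|\hat h_n|$ grows by at least $l_j$, while by (17) each step adds at most $M\alpha_n$. Hence $\sum\alpha_n\ge\sum_jl_j/M=\infty$.

**Step 3. Proof of (ii).** Take the plus sign, so that $s_n\ge0$. Let $\{Y_n\}$ be the $P$-periodic solution of $Y_{n+1}=(1-\lambda_n)Y_n+1$. The numbers $Y_n'=Y_n-1/(\chi b)$ satisfy
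$$Y_1'=(1-\chi a)Y_P'+1-a/b,\qquad Y'_{n+1}=(1-\chi b)Y'_n\quad(1\le n<P).$$
Thus $Y_1>\dots>Y_P>0$. Put $\vartheta=Y_P$ and $\tau=(Y_{P-1}-Y_P)/5$.

By (16), $s_n/\alpha_n-Y_n\to0$ uniformly in $\mu\in(0,1]$. Hence there is a multiple $n_0$ of $P$, independent of $\iota$, such that for every multiple $n\ge n_0$ of $P$,
$$s_n\le(\vartheta+\tau)\alpha_n,\qquad(\vartheta+4\tau)\alpha_n\le s_i\le M\alpha_n\quad(n<i<n+P).\tag{21}$$

Take any $h_1\ge(\vartheta+3\tau)\alpha_1$. We claim that every multiple $n\ge n_0$ of $P$ is regular and satisfies
$$\hat h_n\ge(\vartheta+2\tau)\alpha_n.\tag{22}$$
Condition (18) holds at $i$, with $M_0=1/\vartheta$, whenever $h_i\ge\vartheta\alpha_i$. Applying (19) to the first $n_0-1$ steps proves the claim for $n_0$.

Assume the claim at $n$. By (19), the indices $i=n,\dots,n+P$ are regular and $h_i=(1+O(\iota))\hat h_n$. By (17),
$$\hat h_{n+P}=\hat h_n-\sum_{i=n}^{n+P-1}\Lambda_i\varrho_i+O(\iota^2\hat h_n).\tag{23}$$

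*Case 1:* $\hat h_n\ge(\vartheta+3\tau)\alpha_n$. Then $\hat h_{n+P}=(1+O(\iota))\hat h_n\ge(\vartheta+2\tau)\alpha_n$.

*Case 2:* $\hat h_n<(\vartheta+3\tau)\alpha_n$. Then (21) and (22) give $\varrho_n\ge\iota\tau\alpha_n/2$ and $\varrho_i=0$ for $n<i<n+P$. Since $\Lambda_n=\Lambda_P<0$, (23) gives $\hat h_{n+P}\ge\hat h_n$.

As $\alpha_{n+P}\le\alpha_n$, the claim follows.

Finally, in every block $\varrho_i=\iota\hat h_n+O(\iota^2\hat h_n+\iota\alpha_n)$. By (7), the sum of the $\Lambda_i$ over a period equals $\sum\lambda_i\omega_i>0$. So (23) gives
$$0<\hat h_{n+P}\le(1-c\iota)\hat h_n+M\iota\alpha_n.$$
Therefore $h_n\to0$, and $s_n\to0$ by (21). ∎

**Theorem 3.7.** *Let $\beta_n\equiv1-b$ and $\varepsilon_n\equiv\bar\varepsilon$ violate (Q), and let $\{\alpha_n\}$ be any sequence allowed by (r7). For either algorithm there are data satisfying (r1)–(r6) with $\theta_n\equiv0$, and initial points, such that $\{x_n\}$ is bounded and satisfies (3), but $\|x_n-x^*\|\ge1$ for all $n$.*

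*Proof.* Take $f=0$ and $\mu=1$.

**Step 1. A contractive multiplier.** For $z\in\mathbb C$ with $|z|=1$, put $u=1+(z-1)/b$. Let $t=|u|$ for Algorithm 3.1 and $t=u$ for Algorithm 3.2, and set
$$p=\frac{t-1+\chi}{\chi},\qquad w=\frac p{1+\bar\varepsilon-\bar\varepsilon z^{-1}}.$$
As $z\to1$,
$$|p|^2=1+\frac{1-b}{\chi b^2}|z-1|^2+O(|z-1|^4),\qquad|1+\bar\varepsilon-\bar\varepsilon z^{-1}|^2=1+\bar\varepsilon(1+\bar\varepsilon)|z-1|^2.$$
Since (Q) fails, we can fix $z$, not a root of unity, with $|w|<1$.

**Step 2. The orbit.** Put $v_n=\sup_j\alpha_j\min\{1,\sqrt{j/n}\}$. This sequence is nonincreasing and tends to zero. It also satisfies $v_{n+1}/v_n\to1$ and $\max\{\alpha_n,\alpha_1n^{-1/2}\}\le v_n<1$. Let $s_0=s_1=0$ and $s_{n+1}=s_n+v_n$ for $n\ge1$.

Regard complex $\ell^2$, with basis $\mathbf e_0,\mathbf e_1,\dots$, as a real Hilbert space. For $j\le s\le j+1$, set
$$\mathbf e(s)=\cos\tfrac{\pi(s-j)}2\,\mathbf e_j+\sin\tfrac{\pi(s-j)}2\,\mathbf e_{j+1},$$
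and put $x_n=z^n\mathbf e(s_n)$. Then $\|x_n\|=1$ and $x_{n\pm1}=z^{\pm1}x_n+O(v_n)$. The inner products of the vectors $\mathbf e(s)$ are nonnegative, so
$$\|x_j-x_n\|\ge\|\mathbf e(s_j)-\mathbf e(s_n)\|\ge\tfrac12\min\{1,|s_j-s_n|\}.$$
For fixed $J$ and large $n$, this is at least $Jv_n/4$ whenever $j\ge n+J$. For $0<i<J$ we have $\|x_{n+i}-x_n\|\to|z^i-1|>0$. Hence
$$\inf_{j>n}\|x_j-x_n\|/v_n\to\infty.\tag{24}$$

For Algorithm 3.2 let $S=I$. For Algorithm 3.1 let $S\mathbf e_j=\exp(\mathrm i\arg u/n_j)\mathbf e_j$, where $n_j=\min\{n\ge1:s_n\ge j\}$. If $|s_n-j|\le1$, then $|s_n-s_{n_j}|\le2$, and the lower bound on $v_n$ gives $|\sqrt n-\sqrt{n_j}|\le1/\alpha_1$. Thus $n/n_j=1+O(v_n)$. In both cases,
$$S^{-n}(ux_n)=tx_n+O(v_n),\qquad\|S^{n+1}x_n-S^nx_n\|=\|Sx_n-x_n\|\to0.$$

Now solve the equations of the algorithm for the operator values. Put $w_0=0$ and, for $n\ge1$,
$$t_n=S^{-n}\frac{x_{n+1}-(1-b)x_n}{b-\alpha_n},\qquad p_n=\frac{t_n-(1-\chi)x_n}\chi,\qquad w_n=\frac{p_n+\bar\varepsilon w_{n-1}}{1+\bar\varepsilon}.$$
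Then $p_n=px_n+O(v_n)$, and so
$$w_n-wx_n=\frac{\bar\varepsilon}{1+\bar\varepsilon}(w_{n-1}-wx_{n-1})+O(v_n).$$
Since $v_{n-1}/v_n\to1$, it follows that $w_n=wx_n+O(v_n)$. Fix $q\in(|w|,1)$. By (24), there is an index $N$ such that
$$\|w_j-w_n\|\le q\|x_j-x_n\|,\qquad\|w_n\|\le q\|x_n\|\qquad(j,n\ge N).\tag{25}$$

**Step 3. The mapping.** One extra coordinate handles the first $N$ indices. Let $H=\ell^2\oplus\mathbb R$, with $S$ acting as the identity on $\mathbb R$. Put $c_0=2$, $c_1=1$ and
$$c_{n+1}=\big(1-b+(b-\alpha_n)(1-\chi)\big)c_n\qquad(n\ge1).$$
This sequence is positive and strictly decreasing. Prescribe $W0=0$ and $W(x_n,Mc_n)=(w_n,0)$.

The values $w_n$ are bounded, and each $c_n$ with $n<N$ has positive distance from zero and from the set of the other $c_j$. Together with (25), this makes the prescription $q$-Lipschitzian for large $M$. Extend it by Lemma 2.5. The resulting $W$ is $\frac{1+q}2$-averaged, and $\Omega=\{0\}$. By construction, the algorithm started at $(x_0,2M)$ and $(x_1,M)$ generates the sequence $(x_n,Mc_n)$, which has the stated properties. ∎

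Fix $\nu$ and one of the two algorithms. Call a pair $(\{\beta_n\},\{\varepsilon_n\})$ *safe* if $x_n\to x^*$ for all spaces, data, initial points and remaining parameters satisfying (r1)–(r7).

**Corollary 3.8.** *Let $0<a\le b<1$ and $\bar\varepsilon>0$.*

*(i) All pairs with $a\le1-\beta_n\le b$ and $0\le\varepsilon_n\le\bar\varepsilon$ are safe if and only if*
$$\bar\varepsilon\le\min\left\{\frac ab,\ \sqrt{\frac14+\frac{1-b}{\chi b^2}}-\frac12\right\}.$$
*For Algorithm 3.2 the right-hand side equals $\min\{a,1-b\}/b$.*

*(ii) The constant pair $(1-b,\bar\varepsilon)$ is safe if and only if (Q) holds.*

*(iii) If (Q) holds, a periodic pair with $1-\beta_n\le b$ and $\varepsilon_n\le\bar\varepsilon$ is safe if and only if $\Lambda_n\ge0$ for all $n$.*

*(iv) A sequence $\{\varepsilon_n\}\subset[0,1]$ forms a safe pair with every $\{\beta_n\}$ allowed by (r7) if and only if $\varepsilon_n\to0$.*

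*Proof.* (i) The displayed condition says that (Q) holds and $b\bar\varepsilon\le a$. In that case, with $m=\chi b\bar\varepsilon$,
$$(1-\lambda_n-m_n)\omega_n\le\frac{1-\chi a}{1-m}\le1,$$
and Theorem 3.5 applies. If (Q) fails, use Theorem 3.7. If (Q) holds but $b\bar\varepsilon>a$, let $(1-\beta_n,\varepsilon_n)=(a,0)$ when $P\mid n$, and $(b,\bar\varepsilon)$ otherwise. Then $\chi a<m<1$, so
$$\Lambda_P=1-(1-\chi a)\frac{1-m^P}{1-m}<0$$
for large $P$. Theorem 3.6 applies.

(ii) For a constant pair satisfying (Q), (7) gives $\Lambda_n=\lambda_n\omega_n>0$. Use Theorems 3.5 and 3.7.

(iii) The sequence $\{\Lambda_n\}$ is periodic. Use Theorems 3.5 and 3.6(i).

(iv) If $\varepsilon_n\to0$, the pair eventually lies in a region satisfying the condition in (i), and Theorem 3.5 applies. Otherwise choose an infinite set $\mathcal N$ of nonconsecutive indices on which $\varepsilon_n\ge e>0$. Let $1-\beta_n=1/2$ on $\mathcal N$, and $1-\beta_n=a'$ elsewhere. For small $a'>0$ and $n+1\in\mathcal N$,
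$$\Lambda_n\le1-(1-2a')(1+\chi e/2)<0.$$
Theorem 3.6(i) applies. ∎

Part (iv) contains Theorems 3.5 and 3.8 of [6] and shows that their conditions (3) hold automatically. All the counterexamples above satisfy (3), so assuming (3) would not enlarge any of the ranges in Corollary 3.8.

We do not classify every individual pair. Nonconstant pairs outside (Q) are not settled in general. Neither are pairs for which $\Lambda_n<0$ infinitely often but $\liminf\Lambda_n=0$.

## 4. Illustrative examples

**Example 4.1.** Let $\beta_n\equiv\beta\in[\frac12,1)$. By Corollary 3.8(i), both algorithms converge for every sequence $\{\varepsilon_n\}\subset[0,1]$, and the interval $[0,1]$ cannot be enlarged. In particular, the constant pairs $(\frac34,0)$ and $(\frac12,1)$ are both safe.

Now use $(\frac34,0)$ at even $n$ and $(\frac12,1)$ at odd $n$ in Algorithm 3.2, with $\alpha_n=1/(n+4)$. Then
$$\Lambda_2=1-\tfrac34\cdot\tfrac32=-\tfrac18.$$
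Concretely, a vertical residual $\varrho$ at an even step lowers the iterate by $\varrho/4$, and the next inertial step raises it by $3\varrho/8$. Take the data (15) with the plus sign and small $\iota$, and start from $x_0=x_1=(0,1)$. In Step 3 of the proof of Theorem 3.6 we have $Y_2=12/5$ and $Y_1=14/5$, so this starting point is allowed. The iterates converge to $(0,0)$, whereas the HVI has the solution $(0,-1)$.

**Example 4.2.** Theorem 3.5 relies on the convergence of $W_n$ to one mapping. It does not extend to the cyclic method of [7] with any constant positive inertia.

Let $\beta_n\equiv1-b$ and $\varepsilon_n\equiv\bar\varepsilon\in(0,1]$. With $C=H=\mathbb R^2$, $A=f=0$ and $S=F=I$, that method reads $x_{n+1}=(1-b)x_n+(b-\mu\alpha_n)p_n$. Put
$$d=\frac{\bar\varepsilon b^2}6,\qquad\Pi=1+(1+2\bar\varepsilon)d,\qquad\psi=\arcsin\frac{(2-b)d}{b\Pi},$$
and let $T_n$ alternate between
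$$S_\pm(s,h)=\min\{1\pm s,\sqrt{s^2+h^2}\}\,(\mp\sin\psi,\cos\psi),$$
beginning with $S_+$. These mappings are nonexpansive, and their only common fixed point is $0$.

The points $x_\pm=(\pm d,\Pi\cos\psi)$ satisfy
$$\|x_\pm\|^2=\Pi^2-4(1-b)d^2/b^2>(1+d)^2.$$
Near them, each minimum therefore equals its first entry. Substitution shows that for $\mu=0$, $x_0=x_-$ and $x_1=x_+$, the iterates alternate between $x_+$ and $x_-$.

For $\mu>0$, let $(s_n',h_n')$ be the deviation from this cycle, and put $M_n=\max\{|s_n'|,|s_{n-1}'|\}$. While the deviation is small,
$$|s'_{n+1}|\le(1-b+b^2)M_n+O(\mu\alpha_n),\qquad|h'_{n+1}|\le(1-b)|h_n'|+3M_n+O(\mu\alpha_n),$$
because $(1+2\bar\varepsilon)\sin\psi<b$. For small $\mu$ the deviation stays small and tends to zero. Thus the iterates approach the two-cycle and do not converge.
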